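# Quantum and Classical Query Exponents of Model Predictive Path Integral Control for Smooth Plants

Claude

*Autonomous unpublished manuscript*

**Abstract**—Model predictive path integral (MPPI) control with random signs averages over $D$ perturbation sequences, and a quantum algorithm can compute this average from about $\sqrt D$ simulated trajectories. However, counting trajectories ignores that they share the same dynamics. We therefore count evaluations of the plant nonlinearity and treat all other computation as free. We consider plants with $m$ inputs and Lipschitz costs that are known except for a periodic $C^r$ function of $d$ linear outputs, and whose perturbations grow at a rate of at most $\Lambda>1$ per step. Let $h=(d/m)\log_2\Lambda$. For a fixed step size and error tolerance, the update can be computed with $D^{h/(h+r)}$ classical or $D^{h/(2h+r)}$ quantum queries, up to factors polynomial in the horizon. For normalized error at most $1/3$, we prove lower bounds within any $\gamma>0$ of both exponents, using plants whose state dimension and derivative bounds depend on $\gamma$. The ratio of the worst-case exponents is thus $1+h/(h+r)$ rather than $2$. We also find both exponents under every exponential lower bound on the desirability.

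## I. Introduction

Path integral control obtains an optimal input from an average over noisy trajectories [1], and MPPI evaluates such an average at every control step [2]. Das and Tanaka [3] generated the noise from random signs, so that a plant with $m$ inputs and horizon $N$ has $D=2^{mN}$ trajectories. Using amplitude estimation [4] and minimum finding [5], they compute the update to fixed accuracy from $O(\min\{a^{-1/2},\sqrt D\})$ simulations, where the *desirability* $a$ is the mean trajectory weight. Classical sampling or enumeration uses $O(\min\{a^{-1},D\})$.

These counts treat trajectories as unrelated queries. In a control problem, all trajectories follow one vector field, and a value computed for one of them can be reused in others. We ask how far such reuse can improve the bounds of [3], and how much of the quantum speedup survives it. Our oracle evaluates the unknown part of the vector field, a periodic $C^r$ function of $d$ linear outputs. Let perturbations grow at a rate of at most $\Lambda$ per step, and let $h:=(d/m)\log_2\Lambda$. Under the promise $a\ge D^{-\theta}$, we show that the worst-case numbers of classical and quantum queries grow as powers of $D$ with exponents

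$$
e_{\rm C}(\theta):=\min\Bigl\{\theta,\frac{h}{h+r}\Bigr\},\qquad
e_{\rm Q}(\theta):=\min\Bigl\{\frac\theta2,\frac{h}{2h+r}\Bigr\}.\tag{1}
$$

Here the step size is fixed, $N\to\infty$, and the worst case ranges over all fixed state dimensions and Lipschitz constants. The value $\theta=\infty$ means that there is no promise.

Three difficulties arise. First, model errors are amplified over the rest of the horizon, so a tabulated model is useful only for the late steps. Second, hiding one bump in the vector field proves only the quantum exponent $e_{\rm C}/2$, which leaves room for a quadratic speedup. To exclude that speedup, we need a search among $w^2$ trajectories that is nearly as hard as unstructured search although they share only about $w$ bumps. Third, a smooth plant must carry out this search without wasting a fixed fraction of the horizon.

Query bounds for smooth data are known for integration [6], [7] and initial-value problems [8], and classically for discounted control [9], [10]. They concern vanishing error, whereas our error is fixed and the horizon grows. We take interpolation and bump reductions from this literature, and the idea of combining a classical table with quantum search from [11]. Nearly linear quantum lower bounds hold for $k$-sum [12] and for constant-width disjunctive normal forms [13], but they use too many candidate solutions to give (1). The role of the number of terms in such formulas was raised in [14]. Our search bound uses the dual learning graph conditions of [15] and the Fourier description of an algorithm's knowledge from [16], [17]; see [18] for related bounds on subgraph detection. To our knowledge, the exponents (1) are new. The contributions are the following.

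- **(C1)** For Lipschitz costs, we give classical and quantum algorithms that attain (1) up to factors polynomial in $N$ and the inverse accuracy. They are efficient in queries, not in time (Section IV-A).
- **(C2)** For $\Lambda>1$ and normalized error at most $1/3$, we prove lower bounds within any $\gamma>0$ of (1). The hard plants are smooth, and their dimension and derivative bounds depend on $\gamma$ but not on $N$ (Sections IV-B and IV-C).
- **(C3)** Under the same conditions, we show that the oracles of [3] alone allow no improvement of its exponents, even for smooth plants (Section IV-C).
- **(C4)** We deduce that the worst-case speedup is quadratic exactly when $\theta\le h/(h+r)$, and we find the largest possible gain (Sections IV-D and V).

## II. Path Integral Control

This section recalls the update of [3] and defines the plants for which we compute it.

### A. MPPI update with random signs

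For a sign sequence $z=(z_0,\dots,z_{N-1})$ with $z_t\in\{\pm1\}^m$, the trajectory from a known state $x_0\in\mathbb R^n$ and its cost are

$$
x_{t+1}=x_t+f(x_t)\Delta t+\sigma_s\sqrt{\Delta t}\,G(x_t)z_t,\qquad
S(z)=\phi(x_N)+\sum_{t=0}^{N-1}q(x_t)\Delta t.\tag{2}
$$

Let $\lambda>0$, and let $\mathbb E$ denote the uniform average over the $D$ sequences. Define

$$
g(z):=e^{-S(z)/\lambda},\qquad a:=\mathbb E[g],\qquad v:=\frac{\mathbb E[g(z)z_0]}{a}.
$$

The MPPI input is $(\sigma_s/\sqrt{\Delta t})\,v$, so we work with the normalized update $v\in[-1,1]^m$. The *prefix of length* $\ell$ of $z$ is $(z_0,\dots,z_{\ell-1})$.

### B. Plants with an unknown nonlinearity

Fix integers $d,r\ge1$. Let $\mathcal F$ be the set of $C^r$ functions $F:\mathbb R^d\to\mathbb R$ that are $1$-periodic in each argument and whose partial derivatives of orders $0,\dots,r$ are bounded by $1$. We consider

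$$
f(x)=f_0(x)+E(x)\,F(Hx),\tag{3}
$$

where $F\in\mathcal F$ is unknown. The maps $f_0,E:\mathbb R^n\to\mathbb R^n$, the matrix $H\in\mathbb R^{d\times n}$, and $G$, $q$, $\phi$ are known. A pendulum with an unknown torque profile has this form with $d=1$.

**Assumption 1.** There are known constants $\kappa,\Lambda\ge1$ such that:

- *(A1)* $\|E(x)\|\le\kappa$ for all $x$.
- *(A2)* The costs $q$ and $\phi$ are nonnegative and $\kappa$-Lipschitz.
- *(A3)* Any two trajectories of (2) driven by the same signs, from arbitrary initial states, satisfy $\|x_t-x_t'\|\le\kappa\Lambda^t\|x_0-x_0'\|$ for all $t$.

For example, A3 holds with $\Lambda=1+L\Delta t$ when $G$ is constant and $f$ is $L$-Lipschitz. The definition of $h$ gives $\Lambda^{dN}=D^h$. Throughout, $m,d,r,\Lambda,\lambda,\sigma_s$, and $\Delta t$ are fixed, and implicit constants may depend on them and on $n$ and $\kappa$.

## III. Quantum Oracle Formulation

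*Nonlinearity oracle:* A classical query returns $F(y)$ at a chosen point $y$. A quantum query applies $O_F|y\rangle|c\rangle=|y\rangle|c+F(y)\rangle$ or its inverse, possibly with a control. Arithmetic is exact, as in the ideal oracles of [3], and operations that do not involve $F$ are free.

*Rollout oracles:* The cost oracle of [3] is $O_S|z\rangle|0\rangle=|z\rangle|S(z)\rangle$. One call to it, including uncomputation, takes $2N$ calls to $O_F$. The state-preparation circuits of [3] take two calls to $O_S$ or its inverse, so we use $O_S$ to represent all of these oracles.

*Tabulation:* Piecewise polynomial interpolation on a uniform grid produces, from $O(\delta^{-d/r})$ classical queries, a function $\tilde F$ with $\|\tilde F-F\|_\infty\le\delta$, for any $\delta\in(0,1]$ [6]. The *hybrid model with prefix length* $\ell$ uses $F$ in the first $\ell$ steps and $\tilde F$ afterwards. The next lemma gives the table size that this model needs.

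**Lemma 1.** *Suppose Assumption 1 holds, and let $1\le\ell\le N$ and $\varepsilon\in(0,1]$. With $O\bigl((N^2\Lambda^{N-\ell}/\varepsilon)^{d/r}\bigr)$ classical queries, one can construct a hybrid model whose update $\tilde v$ satisfies $\|\tilde v-v\|_\infty\le\varepsilon/2$.*

*Proof.* Fix $z$ and replace the tabulated steps by true steps one at a time, from last to first. Two consecutive trajectories in this process agree up to some time $t\ge\ell$. By A1 they differ by at most $\kappa\delta\Delta t$ at time $t+1$, and both follow the true dynamics afterwards. By A3, the hybrid and true states therefore differ by at most $N\kappa^2\Lambda^{N-\ell}\delta\Delta t$ at all times up to $N$. By A2, the hybrid cost $\tilde S$ satisfies

$$
|\tilde S(z)-S(z)|\le\kappa^3N(1+N\Delta t)\Lambda^{N-\ell}\delta\Delta t .
$$

A choice of $\delta$ of order $\varepsilon/(N^2\Lambda^{N-\ell})$ makes this at most $\lambda\varepsilon/8$. Each normalized weight $g(z)/\sum_{z'}g(z')$ then changes by a factor in $[e^{-\varepsilon/4},e^{\varepsilon/4}]$. Hence, $\|\tilde v-v\|_\infty\le e^{\varepsilon/4}-1\le\varepsilon/2$. ∎

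We study the first problem below and use the second to prove lower bounds for it. Both must be solved with probability at least $2/3$ on every admissible input.

**Problem 1.** Let $\varepsilon\in(0,1]$ and $\theta\in(0,\infty]$. Given query access to $F$ and the promise that Assumption 1 holds and $a\ge D^{-\theta}$, return $\hat v$ with $\|\hat v-v\|_\infty\le\varepsilon$.

**Problem 2.** Let $\mathcal C$ be a known list of $k$-element subsets of $[W]:=\{1,\dots,W\}$. We call the elements of $[W]$ *cells* and the members of $\mathcal C$ *routes*. Given query access to $b\in\{0,1\}^W$, decide whether some route $C$ is *open*, that is, has $b_i=1$ for all $i\in C$.

## IV. Main Results

We first prove the upper bounds. We then construct hard instances of Problem 2, embed them in smooth plants, and compare the resulting exponents.

### A. Update estimation

We use the following guarantees, which hold for any nonnegative cost function on sign sequences.

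**Lemma 2** ([3, Thm. 1, Prop. 1, and Sec. IV-C]). *For fixed $m$ and any fixed failure probability, the update can be estimated with error at most $\varepsilon$ in every coordinate using (i) $O(1/(\varepsilon\sqrt a))$ calls to $O_S$, (ii) $O(\sqrt D/\varepsilon)$ calls to $O_S$, or (iii) $O(1/(\varepsilon^2a))$ classical evaluations of $S$.*

Part (ii) first shifts the cost by its minimum, which raises the desirability to at least $1/D$. Applying it only to the prefixes of a hybrid model improves on $\sqrt D$.

**Theorem 1 (Upper bounds).** *Let $c:=2+2d/r$. Problem 1 can be solved with $O\bigl((N/\varepsilon)^cD^{e_{\rm C}(\theta)}\bigr)$ classical queries and with $O\bigl((N/\varepsilon)^cD^{e_{\rm Q}(\theta)}\bigr)$ quantum queries.*

*Proof.* If the minimum in (1) is attained by its first term, apply Lemma 2(iii) or (i), at $O(N)$ queries per simulation.

Otherwise, let $\mu\in[0,1)$ and $\ell:=\max\{1,\lceil\mu N\rceil\}$. The hybrid model of Lemma 1 costs $O\bigl((N^2/\varepsilon)^{d/r}D^{(1-\mu)h/r}\bigr)$ queries. For a prefix $\zeta$ of length $\ell$, define

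$$
S_\ell(\zeta):=-\lambda\log\mathbb E\bigl[e^{-\tilde S(z)/\lambda}\bigm|z\text{ has prefix }\zeta\bigr]\ge0 .
$$

This value can be computed with $\ell$ queries, since the remaining steps use only the table. As $z_0$ belongs to the prefix, $\tilde v$ is the update of the cost $S_\ell$ on the $2^{m\ell}=O(D^\mu)$ prefixes.

Classically, we evaluate $S_\ell$ on all prefixes with $O(ND^\mu)$ queries and take $\mu=h/(h+r)$, for which $(1-\mu)h/r=\mu$. The quantum algorithm applies Lemma 2(ii) to $S_\ell$ with accuracy $\varepsilon/2$, using $O(ND^{\mu/2}/\varepsilon)$ queries. It takes $\mu=2h/(2h+r)$, for which $(1-\mu)h/r=\mu/2$. ∎

The quantum algorithm simulates a longer prefix than the classical one and so needs a smaller table. It reads that table classically. The next two subsections show that no quantum algorithm can reduce the resulting exponent.

### B. Search over shared cells

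Fix an integer $j\ge6$. For a large integer $w$, set

$$
k:=j^3,\qquad W:=\lceil kw^{1+1/j}\rceil,\qquad B:=\lceil2\log_2W\rceil .
$$

Implicit constants in this subsection depend on $j$. We first choose routes such that no small set of cells has a large overlap with many of them.

**Lemma 3.** *There is a list $\mathcal C$ of $w^2$ routes such that every $U\subseteq[W]$ with $|U|\le w$ meets at most $B|U|$ routes in $j$ or more cells.*

*Proof.* Draw the routes independently and uniformly, and fix $U$ with $1\le|U|\le w$. A route meets $U$ in at least $j$ cells with probability at most $(k|U|/W)^j$. The number of such routes is binomial with mean at most $|U|\,w^{j+1}(k/W)^j\le|U|$. Since $B\ge6$, it reaches $B|U|$ with probability at most

$$
\frac{|U|^{B|U|}}{(B|U|)!}\le(e/B)^{B|U|}\le W^{-2|U|}.
$$

There are at most $W^{|U|}$ sets of each size, and $\sum_{i\ge1}W^{-i}<1$. ∎

Next, we measure how little a set of cells reveals about each route. Counting the overlap directly does not work, because one new cell can complete a large overlap with many routes at once. We instead use a convex program that sets heavily shared cells aside, and we apply it again to the cells set aside. A convex program is also used to limit sensitivity to one vertex in [19].

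**Lemma 4.** *Let $\mathcal C$ be as in Lemma 3, $J:=j^2+2$, and $K:=k^3Bw^{1/j}$. There are numbers $\alpha_C(U)\in[0,1]$, for $C\in\mathcal C$ and $|U|\le w$, such that:*

1. *$\alpha_C(\emptyset)=1$;*
2. *$\alpha_C(U)=0$ whenever $|U\cap C|\ge J$;*
3. *$\sum_C\bigl(\alpha_C(U)-\alpha_C(U')\bigr)^2\le jK$ whenever $U$ and $U'$ differ in one cell.*

*Proof.* Write $u(C):=\sum_{i\in C}u_i$ and $(x)_+:=\max\{x,0\}$. For a nonnegative vector $s\in\mathbb R^W$, let $u$ be the unique minimizer over $u\ge0$ of

$$
\frac K2\|s-u\|_2^2+\frac12\sum_C\bigl(u(C)-j\bigr)_+^2 .
$$

Set $\beta_C:=(u(C)-j)_+$ and $\bar s:=s-u$. The optimality conditions read $u_i=\bigl(s_i-K^{-1}\sum_{C\ni i}\beta_C\bigr)_+$, so

$$
0\le\bar s_i\le\min\Bigl\{s_i,\ \frac1K\sum_{C\ni i}\beta_C\Bigr\}.\tag{4}
$$

Let $u',\beta',\bar s'$ correspond to a second vector $s'$. Adding the first-order optimality inequalities of $u$ and $u'$ gives

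$$
K\langle\bar s-\bar s',u-u'\rangle\ \ge\ \sum_C(\beta_C-\beta_C')\bigl(u(C)-u'(C)\bigr)\ \ge\ \|\beta-\beta'\|_2^2 .
$$

Expanding the squared norm of $s-s'=(\bar s-\bar s')+(u-u')$ then yields

$$
\|\bar s-\bar s'\|_2^2+\frac2K\|\beta-\beta'\|_2^2\le\|s-s'\|_2^2 .\tag{5}
$$

Now suppose that $0\le s\le\mathbf 1_U$ with $|U|\le w$, and let $U_1:=\{i:s_i>1/k\}$. Then $|U_1|\le\min\{w,k\|s\|_1\}$. If $\beta_C>0$, then $j<u(C)\le s(C)\le|C\cap U_1|+1$, so $|C\cap U_1|\ge j$. By Lemma 3, at most $Bk\|s\|_1$ routes have $\beta_C>0$, and each has $\beta_C\le k$. Summing (4) gives

$$
\|\bar s\|_1\le\frac{k^3B}{K}\|s\|_1=w^{-1/j}\|s\|_1 .\tag{6}
$$

Start from $s^0:=\mathbf 1_U$. For $t=0,\dots,j-1$, apply the program to $s^t$, call the results $u^t$ and $\beta^t$, and set $s^{t+1}:=s^t-u^t$. By (4), every $s^t$ lies between $0$ and $\mathbf 1_U$, and (6) gives $\|s^j\|_1\le1$. Define

$$
\alpha_C(U):=\Bigl(1-\sum_{t=0}^{j-1}\beta^t_C\Bigr)_+ .
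$$

Property 1 is immediate. Since $\mathbf 1_U=\sum_tu^t+s^j$, we have $|U\cap C|\le j^2+\sum_t\beta_C^t+1$, which gives property 2. If $U$ and $U'$ differ in one cell, summing (5) over the rounds gives $\sum_t\|\beta^t-\beta'^{\,t}\|_2^2\le K/2$. Property 3 follows from the Cauchy–Schwarz inequality. ∎

These are the conditions on a dual learning graph in [15]. We now turn them into a bound for Boolean inputs, following the decomposition by knowledge in [17].

**Proposition 1.** *For the routes of Lemma 3 and all large $w$, Problem 2 requires at least $w^{1-5/j}$ quantum queries.*

*Proof.* Take the majority of $O(\log w)$ runs of a given algorithm, so that its error is at most $w^{-2}$. Let $Q$ be the resulting number of queries. We may assume $Q\le w$, since the claim is immediate otherwise.

On input $b$, the states are $\Psi_t(b)=V_tO_b\Psi_{t-1}(b)$ for $1\le t\le Q$, where $\Psi_0$ and the unitaries $V_t$ do not depend on $b$. The query $O_b$ preserves the subspace $\mathcal H_i$ in which the index register holds $i$, and its action there depends only on $b_i$. Let $\Pi$ be the projector onto acceptance.

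Let the $b_i$ be independent with $\Pr[b_i=1]=p:=w^{-4/k}$. For vector-valued functions of $b$, write $\|\Psi\|^2:=\mathbb E_b\|\Psi(b)\|^2$. Some route is open with probability at most $w^2p^k=w^{-2}$, so

$$
\|\Pi\Psi_Q\|\le\sqrt2/w .\tag{7}
$$

Expand such functions in the orthonormal basis

$$
\chi_U(b):=\prod_{i\in U}\frac{b_i-p}{\sqrt{p(1-p)}},\qquad U\subseteq[W].
$$

Let $M_C$ multiply the coefficient of $\chi_U$ by $\alpha_C(U)$, with $\alpha_C(U):=0$ for $|U|>w$. This operator is a contraction that commutes with $V_t$ and $\Pi$. Let $(\mathcal O\Psi)(b):=O_b\Psi(b)$, and let $Z_C:=\mathcal OM_C-M_C\mathcal O$.

For $i\notin U$, consider the block spanned by $\chi_U\mathcal H_i$ and $\chi_{U\cup\{i\}}\mathcal H_i$. These blocks are orthogonal, span the whole space, and are invariant under $\mathcal O$ and $M_C$. In particular, $\Psi_t$ involves only sets of size at most $t$. On a block,

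$$
M_C=\alpha_C(U)I+\bigl(\alpha_C(U\cup\{i\})-\alpha_C(U)\bigr)P
$$

for an orthogonal projector $P$, and $\|\mathcal OP-P\mathcal O\|\le1$. Property 3 therefore gives $\sum_C\|Z_C\Psi_t\|^2\le jK$ for $t<Q$. Since there are $w^2$ routes,

$$
\frac1{w^2}\sum_C\|Z_C\Psi_t\|\le\frac{\sqrt{jK}}{w}.\tag{8}
$$

Call a function *$C$-light* if it involves only sets $U$ with $|U\cap C|\le J$. By property 2, the range of $M_C$ is $C$-light. The same holds for $Z_C$, which vanishes on every block with $|U\cap C|\ge J$.

Let $R_C$ be the operator that substitutes $b_i=1$ for all $i\in C$. A $C$-light function has the form $\Psi=\sum_{I}\chi_I\Psi^I$, where $I$ ranges over subsets of $C$ of size at most $J$. The functions $\Psi^I$ do not depend on the bits in $C$, and $\|\Psi\|^2=\sum_I\|\Psi^I\|^2$. We have $|R_C\chi_I|^2\le p^{-J}\le w^{8/j}$, because $J\le2j^2$ and $k=j^3$. The Cauchy–Schwarz inequality gives

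$$
\|R_C\Psi\|\le\Gamma\|\Psi\|\quad\text{for all $C$-light }\Psi,\qquad\Gamma:=2^{k/2}w^{4/j}.\tag{9}
$$

Set $\Phi_t:=(I-M_C)\Psi_t$. Then $\Phi_0=0$ by property 1, and $\Phi_t=V_t(\mathcal O\Phi_{t-1}+Z_C\Psi_{t-1})$. Since $V_tO_b$ is unitary for every $b$, (9) gives

$$
\|R_C\Phi_t\|\le\|R_C\Phi_{t-1}\|+\Gamma\|Z_C\Psi_{t-1}\|.
$$

Writing $\Pi\Psi_Q=M_C\Pi\Psi_Q+\Pi\Phi_Q$ and using (9) once more, we obtain

$$
\|R_C\Pi\Psi_Q\|\le\Gamma\Bigl(\|\Pi\Psi_Q\|+\sum_{t=0}^{Q-1}\|Z_C\Psi_t\|\Bigr).
$$

The square of the left side is the acceptance probability on inputs for which $C$ is open, so the left side is at least $1/2$. Averaging over $C$ and applying (7) and (8) gives

$$
\frac12\le\frac{\Gamma}{w}\bigl(\sqrt2+Q\sqrt{jK}\bigr).
$$

Thus $Q=\Omega\bigl(w^{1-9/(2j)}/\sqrt{\log w}\bigr)$. Dividing by the $O(\log w)$ repetitions leaves at least $w^{1-5/j}$ queries for large $w$. ∎

### C. Lower bounds for the update

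The hard plant works in three phases. It records a prefix of the signs, visits the cells of the route assigned to that prefix, and then amplifies the values of $F$ that it has found there.

**Lemma 5.** *Let $\Lambda>1$ and $\gamma>0$. There are $n$ and $\kappa$ for which the following holds. Fix $k\ge1$ and $\mu\in(0,1)$, let $N$ be sufficiently large, and consider any list of routes with*

$$
|\mathcal C|\le D^{\mu-\gamma},\qquad W\le D^{(1-\mu)h/r-\gamma}.\tag{10}
$$

*Then there are known plant data and functions $F_b\in\mathcal F$ such that, for every $b\in\{0,1\}^W$:*

1. *Assumption 1 holds, and the derivatives of $f$ of orders $1,\dots,r$ are bounded by $\kappa$;*
2. *$F_b(y)$ depends on at most one bit of $b$, whose index is determined by $y$;*
3. *$a\ge D^{-\mu}$;*
4. *$v_1\le-0.9$ if no route is open, and $v_1\ge-0.1$ otherwise.*

*Proof.* Let $\nu:=\lceil4rd/\gamma\rceil$ and $\rho:=3^{-1/\nu}$. The state consists of a clock $\tau\in\mathbb R$, a memory $\xi=(\xi^1,\dots,\xi^\nu)\in(\mathbb R^m)^\nu$, an output $y\in\mathbb R^d$, and an unstable mode $\eta\in\mathbb R$. It starts at zero and evolves by

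$$
\begin{aligned}
\tau_{t+1}&=\tau_t+1, &\xi_{t+1}&=\bigl(z_t+\rho\xi_t^\nu,\ \rho\xi_t^1,\dots,\rho\xi_t^{\nu-1}\bigr),\\
y_{t+1}&=Y(\tau_t,\xi_t), &\eta_{t+1}&=\Lambda\eta_t+\pi(\tau_t)F(y_t).
\end{aligned}\tag{11}
$$

This has the form (2)–(3), with constant $G$ and $n=m\nu+d+2$. We take $q=0$ and $\phi=\sqrt{1+\eta^2}-1$. Let $\ell:=\lfloor\mu N\rfloor$. The known gate $\pi$ is smooth with uniformly bounded derivatives up to order $r$. It equals $1$ at the integers $\ell+1,\dots,\ell+k$ and $0$ at all other integers.

*Assigning routes.* Add one cell that is always open and one that is always closed. For large $N$, (10) gives $|\mathcal C|\le2^{m\ell-1}$. Assign the routes, each in a fixed order, to distinct prefixes of length $\ell$ with $z_{0,1}=+1$. Assign $k$ copies of the open cell to one prefix with $z_{0,1}=-1$. Assign $k$ copies of the closed cell to every remaining prefix.

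*Separating histories.* Suppose two sign sequences differ before time $t$, and let $t'<t$ be the last time at which they differ. One coordinate of the difference of their memories at time $t$ equals $\rho^{t-1-t'}$ times a sum whose first term is $\pm2$. The remaining terms total at most $2\sum_{i\ge1}3^{-i}=1$ in absolute value. Hence, the memories are at distance at least $\rho^t$. The reachable points $(t,\xi_t)$ with $\ell\le t<\ell+k$ therefore determine their prefixes, and they are separated by $\delta:=\rho^{\ell+k}$.

*Placing the cells.* Divide $[0,\delta^r]^d$ into $\lceil(W+2)^{1/d}\rceil^d$ equal cubes, whose side satisfies $\omega\ge\delta^rW^{-1/d}/6$. Give each cell $i$ its own cube, with center $y^{(i)}$. In each dimension, let $\psi$ be a fixed smooth nonnegative function with $\psi(0)=1$, supported in the open ball of radius $1/2$.

For each reachable point $P=(t,\xi_t)$ with $\ell\le t<\ell+k$, let $i(P)$ be cell number $t-\ell+1$ in the sequence assigned to its prefix. Define

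$$
Y(\tau,\xi):=\sum_Py^{(i(P))}\,\psi\Bigl(\frac{(\tau,\xi)-P}{\delta}\Bigr),\qquad
F_b(y):=c_0\,\omega^r\sum_i(1-b_i)\,\psi\Bigl(\frac{y-y^{(i)}}{\omega}\Bigr),
$$

and extend $F_b$ periodically. The terms of each sum have disjoint supports, which proves claim 2. A small constant $c_0>0$ ensures $F_b\in\mathcal F$. Since $\|y^{(i)}\|_\infty\le\delta^r$, the derivatives of $Y$ up to order $r$ are bounded independently of $N$, $k$, and $W$.

*Checking the assumption.* Consider two trajectories with the same signs and initial distance $\epsilon_0$. Their clocks and memories do not move apart, so their outputs stay within $O(\epsilon_0)$. Consequently,

$$
|\eta_{t+1}-\eta_{t+1}'|\le\Lambda|\eta_t-\eta_t'|+O(\epsilon_0).
$$

As $\Lambda>1$, this gives A3 with a constant $\kappa$. Conditions A1 and A2 and the derivative bounds follow directly from the construction. This proves claim 1.

*Computing the update.* At times $\ell+1,\dots,\ell+k$, the output visits the centers of the cells assigned to the prefix. If all of them are open, then $\eta_N=0$ and $g(z)=1$. Otherwise, since $F_b\ge0$,

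$$
\eta_N\ge c_0\,\omega^r\Lambda^{N-\ell-k-1}\ge c_1\,3^{-r^2N/\nu}\,W^{-r/d}D^{(1-\mu)h/d}\ge c_1D^{\gamma r/(2d)},
$$

where $c_1>0$ does not depend on $N$. The last step uses (10) and the bound $3^{r^2N/\nu}\le D^{\gamma r/(2d)}$, which follows from the choice of $\nu$. For large $N$, such sequences therefore have $g(z)\le0.01/D$.

Each prefix with only open cells contributes $2^{-m\ell}\ge D^{-\mu}$ to $a$, and at least one such prefix exists. This proves claim 3. If $o$ routes are open, then

$$
v_1=\frac{o-1+\epsilon_1}{o+1+\epsilon_2}\qquad\text{with }|\epsilon_1|\le\epsilon_2\le0.01,
$$

which proves claim 4. ∎

Proposition 1 and Lemma 5 together match Theorem 1.

**Theorem 2 (Lower bounds).** *Fix $\Lambda>1$, $\theta\in(0,\infty]$, $\varepsilon\le1/3$, and $\gamma>0$. There are $n$ and $\kappa$ such that, for all sufficiently large $N$:*

1. *for some known plant data, Problem 1 requires at least $D^{e_{\rm Q}(\theta)-\gamma}$ quantum queries;*
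2. *for some known plant data, it requires at least $D^{e_{\rm C}(\theta)-\gamma}$ randomized classical queries.*

*In both cases, the derivatives of $f$ of orders $1,\dots,r$ are bounded by $\kappa$.*

*Proof.* It suffices to prove the bounds with $6\gamma$ in place of $\gamma$, for $\gamma<e_{\rm Q}/6$. Use the plants of Lemma 5 with $\mu\le\theta$, which satisfy the promise. By claim 4, an estimate of $v_1$ with error at most $1/3$ solves Problem 2. By claim 2, a quantum query to $F_b$ can be simulated with two queries to $b$, and a classical query with one.

For part 1, take $\mu:=2e_{\rm Q}\le2h/(2h+r)$. Then $(1-\mu)h/r\ge h/(2h+r)\ge e_{\rm Q}$. Take $j\ge\max\{6,1/\gamma\}$ and $w:=\lfloor D^{e_{\rm Q}-3\gamma}\rfloor$, so that $w^{1/j}\le D^{\gamma/2}$. For large $N$, the routes of Lemma 3 satisfy

$$
|\mathcal C|=w^2\le D^{\mu-\gamma},\qquad W=\lceil kw^{1+1/j}\rceil\le D^{e_{\rm Q}-\gamma},
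$$

so (10) holds. Proposition 1 gives at least $\tfrac12w^{1-5/j}\ge D^{e_{\rm Q}-6\gamma}$ queries.

For part 2, take $\mu:=e_{\rm C}\le h/(h+r)$, so that $(1-\mu)h/r\ge\mu$. Let $k=1$ and $W:=\lfloor D^{\mu-\gamma}\rfloor$, with one route for each cell. Then (10) holds, and Problem 2 is the OR of $W$ bits. This requires $\Omega(W)$ randomized queries. ∎

Theorem 1 evaluates $F$ away from complete trajectories. The next proposition shows that access beyond the rollout oracles is needed for the improvement.

**Proposition 2.** *Fix $\Lambda>1$, $\theta\in(0,\infty]$, $\varepsilon\le1/3$, and $\gamma>0$, and let $n=m+d+2$. For some constant $\kappa$ and all sufficiently large $N$, there are known plant data for which Problem 1 requires at least $D^{\min\{\theta,1\}/2-\gamma}$ quantum queries if $O_S$ replaces $O_F$.*

*Proof.* Let $0<\mu<\min\{\theta,1\}$ and $\ell:=\lfloor\mu N\rfloor$. Use (11) with $\nu=1$, so that $\xi_t\in z_{t-1}+[-\frac12,\frac12]^m$ for $t\ge1$. Take one cell for each pair $(t,s)$ with $1\le t\le\ell$ and $s\in\{\pm1\}^m$. Place the cells in disjoint cubes of side $\omega=\Omega(1/N)$ in $[0,1]^d$, and define $F_b$ as in Lemma 5.

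The boxes $\{t\}\times(s+[-\frac12,\frac12]^m)$ are at mutual distance at least $1$. Hence, a smooth map $Y$ with uniformly bounded derivatives can send each box to the center of its cell. Let the gate equal $1$ at $2,\dots,\ell+1$ and $0$ at all other integers. Take $q=0$ and $\phi=\min\{|\eta|,\bar S\}$, where $\bar S:=\lambda(mN+5)$. Assumption 1 holds as before.

For a hidden prefix $\zeta^*$, open exactly the cells $(t,\zeta^*_{t-1})$. Sequences with prefix $\zeta^*$ have cost $0$, so $a\ge D^{-\mu}$. All other sequences have $\eta_N\ge c_0\omega^r\Lambda^{N-\ell-2}\ge\bar S$ for large $N$, so their cost is exactly $\bar S$.

Thus $O_S$ only tests whether a prefix equals $\zeta^*$, while $v_1$ is within $0.02$ of $\zeta^*_{0,1}$. Deciding which half of a list of $M$ items contains a unique marked item takes $\Omega(\sqrt M)$ queries, by the hybrid argument of [20]. Here $M=2^{m\ell}$, and taking $\mu$ close to $\min\{\theta,1\}$ proves the claim. ∎

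### D. Attainable speedup

Let $R_{n,\kappa}(N)$ and $Q_{n,\kappa}(N)$ be the classical and quantum query complexities of Problem 1, maximized over the known plant data. Theorems 1 and 2 give their growth rates.

**Corollary 1.** *For $\Lambda>1$, $\theta\in(0,\infty]$, and fixed $\varepsilon\le1/3$,*

$$
\sup_{n,\kappa}\ \limsup_{N\to\infty}\frac{\log R_{n,\kappa}(N)}{\log D}=e_{\rm C}(\theta),\qquad
\sup_{n,\kappa}\ \limsup_{N\to\infty}\frac{\log Q_{n,\kappa}(N)}{\log D}=e_{\rm Q}(\theta).
$$

There are three regimes.

- For $\theta\le h/(h+r)$, the classical and quantum methods of [3] both have optimal exponents, and the speedup is quadratic.
- For $h/(h+r)<\theta\le2h/(2h+r)$, amplitude estimation remains optimal, but tabulation beats classical sampling. The gain shrinks as low-cost trajectories become rarer.
- For larger $\theta$, both methods of [3] are improved by a power of $D$, and

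$$
\frac1{e_{\rm Q}}=\frac1{e_{\rm C}}+1,\qquad\frac{e_{\rm C}}{e_{\rm Q}}=1+\frac h{h+r}.
$$

The gain exponent $e_{\rm C}-e_{\rm Q}$ is largest at $\theta=h/(h+r)$, where it equals $h/(2h+2r)$. This replaces the exponent $1/2$ of the maximal gain $\sqrt D$ in [3]. Without a promise on $a$, the ratio $e_{\rm C}/e_{\rm Q}$ tends to $1$ as $r\to\infty$ or $\Lambda\to1$.

*Remark 1.* Corollary 1 compares worst cases over a class of plants, and an individual plant may have a different gain. The hard plants have a state dimension that grows as $\gamma\to0$ and exceeds $d$. We do not determine the exponents for a fixed small dimension or for $d=n$.

## V. Numerical Illustration

We evaluate (1) at the parameters of the pendulum in [3], which has $m=1$, $\Delta t=0.05$, and $f(x)=(x_2,-\omega_0^2\sin x_1)$ with $\omega_0^2=9.81$.

Replace the sine by an unknown $2\pi$-periodic function whose derivatives of orders $0,\dots,r$ are bounded by $1$. After rescaling, this is (3) with $d=1$. In the coordinates $(\omega_0x_1,x_2)$, one step has Lipschitz constant at most $\Lambda=1+\omega_0\Delta t\approx1.157$, so $h\approx0.210$. The costs in [3] are quadratic in $x_2$. Since $|x_2|=O(N)$ along true and hybrid trajectories, this changes only the polynomial factor in Theorem 1.

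**TABLE I.** Query exponents for $h\approx0.210$. The first three numerical columns have no promise on $a$.

| Oracle | Classical | Quantum | Ratio | Largest gain exponent over $\theta$ |
|---|---|---|---|---|
| Rollouts, as in [3] | 1 | 0.5 | 2 | 0.5 |
| Nonlinearity, $r=1$ | 0.173 | 0.148 | 1.17 | 0.087 |
| Nonlinearity, $r=2$ | 0.095 | 0.087 | 1.09 | 0.047 |
| Nonlinearity, $r=4$ | 0.050 | 0.047 | 1.05 | 0.025 |

The classical and quantum exponents in Table I are upper bounds for this pendulum. In the last three rows, they are optimal for the class of plants with the same $m$, $d$, $r$, and $\Lambda$. For $r=1$, the speedup over that class is quadratic up to $\theta\approx0.173$. The gain exponent then falls to about $0.026$ at $\theta\approx0.296$ and stays there.

## VI. Conclusion

We determined the worst-case classical and quantum query exponents of the random-sign MPPI update for plants with an unknown smooth nonlinearity, at a fixed step size and over all fixed state dimensions and Lipschitz constants. Reusing evaluations of the nonlinearity lowers the quantum exponent from $1/2$ to $h/(2h+r)$ and no further. It lowers the classical exponent to $h/(h+r)$, so the speedup is less than quadratic once low-cost trajectories are sufficiently rare. It remains open to find the exponents for second-order mechanical plants and for fully unknown vector fields, and to decide whether they can be attained with comparable running time.
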